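# How Far Can Re-Weighting Reduce the Task Distance? Sharp Scaling Laws for Gaussian Task Populations

Claude

*Autonomous unpublished manuscript*

## Abstract

The guarantee for target-aware weighted training (Chen et al., 2022) contains one term that more data does not remove: the representation-based task distance between the weighted sources and the target. In this paper, we determine how small the best weights can make this term in the following model. The $T$ sources and the target are independent draws from a Gaussian process, the representation is an arbitrary $r$-dimensional feature map, the heads are linear, and the loss is squared. For polynomially decaying spectra, our upper and lower bounds match up to constants for all $r$ and $T$. If the eigenvalues decay as $i^{-a}$ with $a>1$, target-agnostic weights leave a distance of order at least $r^{-(a-1)}$. Target-aware weights reach $r^{-a(a-1)}$, and order $r^{3a/2}$ sources are necessary and sufficient for this. Further sources help only logarithmically: at fixed width, the optimal distance is of order $(\log T)^{-(a^2-1)}$. As a byproduct, when the task covariance and the source risks are known, we identify when a re-weighted frozen representation attains the Bayes rate on the target.

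## 1 Introduction

A model of limited capacity cannot serve all of its source tasks equally well, so the weights on those tasks decide what it learns. Chen et al. (2022) build on this observation with Target-Aware Weighted Training (TAWT), which chooses the weights for the benefit of one target task. Their analysis does not assume that the tasks share an optimal representation. It bounds the target's excess risk by two estimation errors plus a *task distance*, the excess target risk of the representation that is optimal for the weighted sources.

The usefulness of that bound depends on whether re-weighting makes the task distance small, and this was left open. Their Appendix A.2 gives a condition for zero distance, but the weights constructed there vary with the representation at which they are evaluated. It therefore does not produce a single weight vector. How much can weighting gain, how many sources does it need, and when must the representation be fine-tuned?

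We answer these questions for Gaussian task populations, with squared loss and linear heads. Under two regularity conditions on the spectrum, we compute an *effective width* $K$. An optimally weighted representation of width $r$ is as good for the target as the leading $K$ principal directions of the task population, up to constants. For eigenvalues $\lambda_i\asymp i^{-a}$ with $a>1$, the optimal task distance is of order $K^{1-a}$, where

$$
K\asymp\begin{cases}
T, & T\le r,\\[2pt]
r\,(T/r)^{\frac{2a-2}{3a-2}}, & r\le T\le r^{3a/2},\\[2pt]
\Lambda\,(r+\Lambda)^a,\quad \Lambda=\log(eT/r^{3a/2}), & T\ge r^{3a/2}.
\end{cases}\tag{1}
$$

Thus weighting changes the exponent of the scaling law in the width, multiplying it by $a$. The gain also saturates. Although the weights have $T-1$ degrees of freedom, at fixed width they can match only about $(\log T)^{1+a}$ coordinates of the target. The lower bound holds simultaneously for all nonnegative weights, including those chosen with full knowledge of the target.

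We close by comparing with earlier work. Du et al. (2021), Tripuraneni et al. (2021) and Cai et al. (2026) study the estimation of a representation that the tasks share, and Wang et al. (2026) screen sources for that purpose. Here no shared representation of width $r$ exists. The reduction of weighted linear multi-task learning to a truncated eigendecomposition appears in Wu et al. (2020). The closest work on what weights can express is that of Hu et al. (2023). For widths $1$ and $T-1$, they characterize when weights trace out the Pareto front of the sources. We instead measure the distance to an unseen task, at every width. Mansour et al. (2021) and Wegel et al. (2026) use few target samples to compete with the best mixture or Pareto-optimal model, whereas we ask how good the best weighted model is. Wu et al. (2026) study when data mixtures improve scaling in the sample size, and Dai and Zheng (2026) explain mixing laws through capacity allocation. We are not aware of earlier matching bounds on the optimal task distance.

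## 2 Target-Aware Weights for a Gaussian Task Population

### 2.1 Preliminaries

All tasks share an input distribution $P_X$. Task $t\in\{0,1,\dots,T\}$ has regression function $\beta_t$ in a separable closed subspace $\mathcal H\subseteq L^2(P_X)$, and task $0$ is the target. A representation is any $\phi=(\phi_1,\dots,\phi_r)\in\mathcal H^r$. Heads are linear and the loss is squared. Taking $\mathcal H=L^2(P_X)$ gives an unrestricted nonlinear encoder, and taking linear functions gives the usual linear model.

With its best head, $\phi$ has excess risk $\|P_V^\perp\beta_t\|^2$ on task $t$, where $V=\operatorname{span}(\phi_1,\dots,\phi_r)$. For nonzero weights $\omega\ge0$, put

$$M_\omega=\sum_{t=1}^T\omega_t\,\beta_t\beta_t^\top .$$

Call $V$ *optimal for $\omega$* if it maximizes $\operatorname{tr}(P_VM_\omega)$ subject to $\dim V\le r$. If $M_\omega$ has rank at least $r$, these are its top-$r$ eigenspaces. Otherwise they are the subspaces of dimension at most $r$ containing its range. The task distance of Chen et al. (2022) and its optimal value are

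$$\mathtt{dist}(\omega)=\sup_{V\text{ optimal for }\omega}\|P_V^\perp\beta_0\|^2,\qquad \Delta=\inf_{\omega}\mathtt{dist}(\omega).$$

Rescaling $\omega$ changes nothing, so we do not normalize it.

We assume that $\beta_0,\dots,\beta_T$ are i.i.d. $N(0,\Sigma)$. That is,

$$\beta_t=\sum_i\sqrt{\lambda_i}\,g_{ti}\,e_i ,$$

with orthonormal $e_i$, independent standard normal $g_{ti}$, and summable $\lambda_1\ge\lambda_2\ge\dots\ge0$, where $\lambda_1>0$. We call $g_t=(g_{ti})_i$ the *whitened* task. Superscripts $\le j$ and $>j$ restrict a vector to those coordinates. We write $\sigma_i(M)$ for the $i$-th largest eigenvalue of $M$, and

$$\tau(x)=\tau_x=\sum_{i>x}\lambda_i,\qquad \rho_j=\frac{\tau_j}{\lambda_{j+1}},\qquad \|v\|_*=\|\Sigma^{-1/2}v\| .$$

The ratio $\rho_j$ is the effective rank used by Bartlett et al. (2020).

### 2.2 Derivation of the Weights

Let $v$ be an approximation of the target that uses $k$ coordinates. We would like $v$ to be a leading eigenvector of $M_\omega$. If $v=\sum_tc_t\beta_t$, then the weights $\omega_t=c_t/\langle\beta_t,v\rangle$ give $M_\omega v=v$. Two requirements remain: the weights must be nonnegative, and the eigenvalue $1$ must be among the top $r$.

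Both can be met by keeping only a subpopulation of the sources whose mean is a positive multiple of $v$, and on which $\langle\beta_t,v\rangle$ is nearly constant. Algorithm 1 extracts this subpopulation by rejection sampling and then solves a linear program.

> **Algorithm 1.**
> **Input:** a nonzero $v\in\operatorname{span}\{e_i:i\le k,\ \lambda_i>0\}$, and parameters $\ell\ge1$, $\nu>0$, $n\in\mathbb N$.
>
> 1. Set $x=\sqrt\ell\,\Sigma^{-1/2}v/\|v\|_*$, $\ \gamma=\sqrt\ell\,\|v\|^2/\|v\|_*$, $\ u=\Sigma^{1/2}v$, and
> $$\Omega=I+\frac{xx^\top}{\ell}+\frac{16\,uu^\top}{\gamma^2}+\operatorname{diag}\big(\mathbf 1\{i\ge r\}(\lambda_i/\nu-1)_+\big).$$
> 2. Apply rejection sampling to the whitened sources, with target law $N(x,\Omega^{-1})$. Keep the first $n$ accepted sources.
> 3. Discard those with $|\langle\beta_t,v\rangle-\gamma|>\gamma/2$.
> 4. On the remaining sources, find $q_t\in[0,4/n]$ with $\sum_tq_t=1$ and $\sum_tq_tg_t^{\le k}=x$.
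>
> **Output:** $\omega_t=\|v\|_*\,q_t/(\sqrt\ell\,\langle\beta_t,v\rangle)$ on these sources, and zero elsewhere.

When $\|v\|_*^2\gg\ell$, the number $\gamma$ is small. The selected sources are then nearly orthogonal to the target, although they are positively correlated with it after whitening.

## 3 Theoretical Guarantees

### 3.1 The Effective Width

We use two conditions on the spectrum, with a constant $\kappa\ge1$. Both hold whenever $\lambda_i\asymp i^{-a}$ with $a>1$.

**Assumption A (Decay is not too fast).** $\lambda_{2i}\ge\lambda_i/\kappa$ for all $i\le4r+\log T$.

**Assumption B (Decay is not too slow).** $\rho_j\le\kappa(j+1)$ for all $0\le j\le r$.

**Definition 1 (Effective width).** Let $T_\ell=Te^{1-\ell}$. Define

$$K=\max_{j,\ell}\ \min\Big\{\frac{\ell\,\tau_j}{\lambda_{r+\ell}},\ \big(T_\ell^2\rho_j\big)^{1/3},\ T_\ell\Big\},\tag{2}$$

where the maximum is over integers $0\le j\le r$ and $1\le\ell\le1+\log T$. Let $K_0$ be the same maximum restricted to $j=0$.

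The two indices describe a strategy. About $j$ sources receive very large weights and absorb the leading directions. Of the others, a fraction of about $e^{-\ell}$ is selected for alignment with the target. The first term in (2) is a capacity constraint, which keeps the target direction among the top $r$. The second accounts for the supply of sources that are nearly orthogonal to the target. The third says that matching $k$ coordinates uses about $k$ sources.

### 3.2 Matching Bounds on the Task Distance

Fix $\delta\in(0,1)$. Below, $c$ and $C$ are positive constants that depend only on $\kappa$ and $\delta$.

**Theorem 1 (What weighting achieves).** Under Assumptions A and B, with probability at least $1-\delta$,

$$\Delta\le C\,\tau(cK).$$

Under Assumption A alone, the same bound holds with $K_0$ in place of $K$.

**Theorem 2 (What no weighting can achieve).** Under Assumption A, the following holds with probability at least $1-\delta$. For every $\omega$, and every $V\subseteq\operatorname{range}(M_\omega)$ that is optimal for $\omega$,

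$$\|P_V^\perp\beta_0\|^2\ge c\,\tau(CK).$$

In particular, $\Delta\ge c\,\tau(CK)$.

The difficulty in Theorem 2 is that the weights may depend on all the tasks and may range over arbitrarily many scales. The proof decomposes any weight vector into uniform distributions on nested sets. It then shows that a set which is strongly aligned with the target's later coordinates cannot also be nearly orthogonal to its leading ones.

For comparison, two simpler strategies gain little over width $r$.

**Proposition 3 (Baselines).** For any spectrum, each of the following holds with probability at least $1-\delta$.

(a) If $\omega$ is chosen without information about $\beta_0$, then $\mathtt{dist}(\omega)\ge c\,\tau(\min\{r,T\})$.

(b) If $r\le T$, every $\omega$ supported on at most $r$ sources has $\mathtt{dist}(\omega)\ge c\,\tau(Cr\log(eT/r))$.

Theorem 1 also covers exact matching. Suppose $\Sigma$ is a projection of rank $D\ge8r+2\log T$. Then Assumption A holds with $\kappa=1$, and $cK_0\ge D$ once $T$ exceeds a large constant multiple of $D$. In that case $\Delta=0$ with probability at least $1-\delta$, even for $r=1$.

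## 4 Scaling Laws and the Need for Fine-Tuning

In this section $\lambda_i\asymp i^{-a}$ with $a>1$. Constants may also depend on $a$ and on the constants implicit in this relation.

**Corollary 4 (Scaling law).** For all $r,T\ge1$, the effective width satisfies (1), and $cK^{1-a}\le\Delta\le CK^{1-a}$ with probability at least $1-\delta$.

For example, let $a=2$. Target-agnostic weights cannot beat order $1/r$. The best weights achieve order $(rT)^{-1/2}$ for $r\le T\le r^3$, and so reach $r^{-2}$ at $T=r^3$. Any larger polynomial number of sources gains at most a further factor of order $\log r$.

So far the weights could depend on the target itself. Suppose now that we observe only target data $S_0$, where $(\beta_0,S_0)$ is independent of the sources. Let

$$R=\mathbb E\|\beta_0-\mathbb E[\beta_0\mid S_0]\|^2$$

be the Bayes risk. This is the best possible performance when the task population is known. A *frozen rule* uses $\Sigma$, the source functions and $S_0$ to choose weights $\omega$, an optimal $V\subseteq\operatorname{range}(M_\omega)$, and a predictor in $V$. It may be randomized.

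**Corollary 5 (Learned weights).** Some frozen rule has excess target risk at most $C(R+K^{1-a})$ with probability at least $1-\delta$. Every frozen rule has expected excess target risk at least $c(R+K^{1-a})$.

In the Gaussian sequence model with noise variance $1/n_0$, we have $R=\sum_i\lambda_i/(1+n_0\lambda_i)\asymp n_0^{-(a-1)/a}$. A re-weighted frozen representation therefore attains the Bayes rate exactly when $n_0\lesssim K^a$. With $T\asymp r^{3a/2}$ sources, this range extends to $n_0\asymp r^{a^2}$, against at most order $r^a$ for target-agnostic weights. Beyond it, the representation itself has to be changed.

## 5 Discussion

We have determined the optimal task distance for Gaussian task populations with polynomial spectral decay. In this model, target-aware weighting is polynomially stronger than target-agnostic training or the choice of the best $r$ sources. It also has a ceiling, which additional sources raise only logarithmically.

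**Limitations and Future Work.** Like the task distance itself, our results concern population source risks. They do not bound the number of examples needed per source. Algorithm 1 uses $\Sigma$, and we do not show that the mirror descent updates of TAWT find equally good weights. The proofs rely on Gaussian tasks, squared loss and linear heads. Without Assumption B, our bounds match only when $K_0\asymp K$.

## A Omitted Proofs

Unnumbered constants may change from line to line. An event is *likely* if its failure probability can be made smaller than any prescribed fraction of $\delta$ by adjusting the constants. Each proof intersects a bounded number of likely events.

### A.1 Standard Facts

Let $X$ be a centered Gaussian vector with covariance $\Gamma\neq0$.

- **(F1)** $\mathbb P(\|X\|^2\le\epsilon\operatorname{tr}\Gamma)\le\sqrt{e\epsilon}$.
- **(F2)** If $\|\Gamma\|\le\theta$, then $\mathbb E\exp(\|X\|^2/(4\theta))\le\exp(\operatorname{tr}\Gamma/(2\theta))$.
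- **(F3)** If $s\sim N(0,I_q)$ and $W\succ0$, then $\mathbb P(s^\top W^{-1}s\le x)\le(ex/q)^{q/2}(\det W)^{1/2}$.

The first two follow from the Laplace transform of $\|X\|^2$. The third follows by bounding the Gaussian density by its maximum. We also use three published results.

- **(F4)** (Davidson and Szarek, 2001.) If $B$ has $n$ i.i.d. $N(0,\Gamma)$ rows, then $\mathbb E\|B\|\le\sqrt{n\|\Gamma\|}+\sqrt{\operatorname{tr}\Gamma}$. The least singular value of a standard Gaussian $2j\times j$ matrix is at least $(\sqrt2-1)\sqrt j-x$ with probability at least $1-e^{-x^2/2}$. Being almost surely positive, it is therefore likely at least $c\sqrt j$, for any $j\ge1$.
- **(F5)** (Vershynin, 2018, Section 8.3.) Over a class of sets of VC dimension at most $k$, the largest deviation between probabilities and their frequencies in $n$ i.i.d. draws has expectation at most $C\sqrt{k/n}$.
- **(F6)** (Guruswami and Sinop, 2012.) Let $k\le p$. Any matrix with at least $p$ columns has $p$ columns such that projection onto their span has squared Frobenius error at most $(p+1)/(p+1-k)$ times that of the best rank-$k$ approximation.

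Put $\alpha=\log_2\kappa$. Assumption A gives

$$\lambda_i\le\kappa(i'/i)^\alpha\lambda_{i'}\quad(i\le i'\le8r+2\lfloor\log T\rfloor),\qquad \tau_j\ge j\lambda_j/\kappa\quad(1\le j\le r).\tag{3}$$

In particular, $\rho_j\ge\max\{1,j/\kappa\}$. Taking $j=r$ in (2), first with $\ell=1$ and then with $\ell=1+\lfloor\frac12\log(T/r)\rfloor$, yields

$$K\ge\max\{1,\min\{r,T\}/\kappa\},\qquad K\ge c\,r\log(eT/r)\ \text{ if }r\le T.\tag{4}$$

### A.2 Proof of Theorem 1

We first state the guarantee for Algorithm 1. It needs no assumption on the spectrum.

**Lemma 1.** Fix the inputs of Algorithm 1, independently of the sources. Suppose that, for a large enough constant $C$, we have $n\ge Ck$ and

$$T\ge Cn\,e^{\ell}\Big(1+\frac{\|v\|_*^2\langle v,\Sigma v\rangle}{\|v\|^4}\Big)^{1/2}\prod_{i\ge r}\max\{1,\lambda_i/\nu\}^{1/2},\tag{5}$$

$$C\Big(\nu+\frac{\tau_0}{n}\Big)\|v\|_*^2\le\ell\,\|v\|^2.\tag{6}$$

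Then it is likely that the algorithm succeeds and that its output satisfies

$$\sigma_{r+1}(M_\omega)<\tfrac12,\qquad\|M_\omega v-v\|^2\le C\|v\|_*^2\,\tau_k/n .$$

To prove the theorem, let $(j,\ell)$ attain (2). If $j>T$, replace $j$ by $T$. Since $\rho_T\ge T/\kappa$, this loses at most a constant factor. Thus $j\le\min\{r,T\}$ and

$$K\le C\min\{\ell\tau_j/\lambda_{r+\ell},\ (T_\ell^2\rho_j)^{1/3},\ T_\ell\}.\tag{7}$$

Let $k=\lfloor c_1K\rfloor$, with $c_1$ to be chosen last. If $k=0$, the claim follows from $\Delta\le\|\beta_0\|^2$ and Markov's inequality. So assume $k\ge1$.

**Step 1: absorbing the leading directions.** Let $j'=\lfloor j/4\rfloor$ and $J=2j'$. Let $P^\perp$ project onto the orthogonal complement of $\beta_1,\dots,\beta_J$. Given these sources, the projected target $\beta_0'=P^\perp\beta_0$ and the other $T-J\ge T/2$ projected sources are i.i.d. $N(0,\Sigma')$, where $\Sigma'=P^\perp\Sigma P^\perp$. We mark the spectral quantities of $\Sigma'$ with primes. By interlacing, $\lambda_i'\le\lambda_i$ and $\tau_0'\ge\tau_J\ge\tau_j$.

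We claim that it is likely that

$$\|\Sigma'\|\le C\lambda_{j+1}.\tag{8}$$

If $j'=0$, this follows from (3). Otherwise we use the range-finder argument of Halko et al. (2011). Let $G=(g_{ti})_{t\le J,\,i\le j'}$, and let $B$ have rows $\beta_t^{>j'}$ for $t\le J$. A unit vector $y$ orthogonal to $\beta_1,\dots,\beta_J$ satisfies $G\Sigma^{1/2}y^{\le j'}=-By$. By (F4), it is likely that every such $y$ satisfies

$$\langle y,\Sigma y\rangle\le\lambda_{j'+1}+C(J\lambda_{j'+1}+\tau_{j'})/J .$$

Assumption B and (3) bound the right side by $C\lambda_{j+1}$. This is the only use of Assumption B, and it is not needed when $j=0$. The argument therefore also proves the statement about $K_0$.

**Step 2: applying Lemma 1.** Suppose first that $\tau_k'\ge\tau_0'/2$. Weight only the first $J$ sources, or use any weights if $J=0$. Then it is likely that $\Delta\le\|\beta_0'\|^2\le C\tau_0'\le2C\tau_k$, and we are done.

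Otherwise, let $v$ be the projection of $\beta_0'$ onto the first $k$ eigenvectors of $\Sigma'$. By (F1) and Markov's inequality, it is likely that

$$\|v\|^2\ge c\tau_0',\quad\|v\|_*^2\le Ck,\quad\langle v,\Sigma'v\rangle\le C\|\Sigma'\|\tau_0',\quad\|\beta_0'-v\|^2\le C\tau_k,$$

where $\|\cdot\|_*$ now refers to $\Sigma'$. Apply Lemma 1 to the projected sources, with width $r'=r-J\ge r/2$ and parameters

$$\ell'=1+\lfloor c_2(\ell-1)\rfloor,\qquad\nu=\lambda_{r'+\ell'},\qquad n=\lceil C_3k\rceil .$$

By (3),

$$\prod_{i\ge r'}\max\{1,\lambda_i'/\nu\}\le\kappa^{\ell'}\big((\ell'+1)^{\ell'}/\ell'!\big)^\alpha\le(\kappa e^\alpha)^{\ell'}.$$

Fix $c_2\in(0,1]$ so that $e^{\ell'}(\kappa e^\alpha)^{\ell'/2}\le Ce^{\ell-1}$. Then $\ell'\ge c_2\ell$, and $\nu\le C\lambda_{r+\ell}$ by (3).

The ratio of the left side of (6) to its right side is at most

$$\frac{Ck\lambda_{r+\ell}}{\ell\tau_j}+\frac{Ck}{n}\le Cc_1+\frac{C}{C_3}.$$

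By (8), condition (5) holds if $T_\ell\ge CC_3k(1+k/\rho_j)^{1/2}$. In view of (7), both conditions hold when we take $C_3$ large and then $c_1$ small.

Let $M$ be the operator formed from the resulting weights and the *unprojected* sources, and let $M'=P^\perp MP^\perp$. Lemma 1 gives $\sigma_{r'+1}(M')<1/2$ and $\|M'v-v\|^2\le C\tau_k$.

**Step 3: combining the weights.** For $b>0$, let $M_b=M+b\sum_{t\le J}\beta_t\beta_t^\top$. Choose $\vartheta\in(\sigma_{r'+1}(M'),1/2)$ outside the spectrum of $M'$. By the min-max principle, $\sigma_{r+1}(M_b)\le\sigma_{r'+1}(M')<\vartheta$. Hence every optimal subspace for $M_b$ contains all eigenvectors with eigenvalue at least $\vartheta$.

As $b\to\infty$, block inversion gives $(I+M_b)^{-1}\to P^\perp(I+M')^{-1}P^\perp$ in norm. The spectral projection $\mathbf 1_{[0,\vartheta)}(M_b)$ therefore tends to $\mathbf 1_{[0,\vartheta)}(M')P^\perp$. Consequently,

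$$\sqrt\Delta\le\|\mathbf 1_{[0,\vartheta)}(M')\beta_0'\|\le\|\beta_0'-v\|+2\|M'v-v\|\le C\sqrt{\tau_k}.$$

Since $\tau_k=\tau(c_1K)$, the theorem follows. ∎

#### A.2.1 Proof of Lemma 1

**Acceptance.** The operator $\Omega-I$ involves finitely many coordinates. The density of $N(x,\Omega^{-1})$ with respect to the standard Gaussian law is

$$(\det\Omega)^{1/2}\exp\Big(\langle x,g\rangle-\tfrac\ell2-\tfrac12(g-x)^\top(\Omega-I)(g-x)\Big).$$

With $z=\langle x,g-x\rangle$, the exponent is at most $\ell/2+z-z^2/(2\ell)\le\ell$. Using $\det(I+A+A')\le\det(I+A)\det(I+A')$ for $A,A'\succeq0$, we get

$$\det\Omega\le2\big(1+16\langle v,\Sigma v\rangle/\gamma^2\big)\prod_{i\ge r}\max\{1,\lambda_i/\nu\}.$$

Each source can be accepted with probability $e^{-\ell}(\det\Omega)^{-1/2}$. By (5), it is likely that at least $n$ are accepted. The accepted whitened sources are i.i.d. $N(x,\Omega^{-1})$. Since $\Omega$ is block diagonal, their first $k$ coordinates are independent of the others.

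**Feasibility.** We use the relation between halfspace depth and convex hulls (see Hayakawa et al., 2023). For an accepted source, $\langle\beta_t,v\rangle$ has mean $\gamma$ and variance $u^\top\Omega^{-1}u\le\gamma^2/16$. It therefore survives step 3 with probability at least $3/4$.

Both the law and the survival condition are symmetric about $x$. So, for each closed halfspace of $\mathbb R^k$ whose boundary contains $x$, a source survives and has $g_t^{\le k}$ in that halfspace with probability at least $3/8$. By (F5) and $n\ge Ck$, it is likely that every such halfspace contains at least $n/4$ survivors.

Suppose step 4 were infeasible. By separation, some $\zeta$ would satisfy $\sum_tq_t\langle\zeta,g_t^{\le k}-x\rangle<0$ for every probability vector $q\le4/n$ on the survivors. The uniform distribution on the survivors with $\langle\zeta,g_t^{\le k}-x\rangle\ge0$ contradicts this.

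**The eigenvector equation.** Choose $q$ as a function of the first $k$ coordinates of the accepted sources, and put $c_t=\|v\|_*q_t/\sqrt\ell$. Then

$$M_\omega v=\sum_tc_t\beta_t=v+\sum_tc_t\beta_t^{>k}.$$

The vectors $\beta_t^{>k}$ are centered and independent of one another and of $q$. Their mean squared norm is at most $\tau_k$. Since $\sum_tc_t^2\le4\|v\|_*^2/n$, Markov's inequality gives the second conclusion.

**The other eigenvalues.** An accepted source is a fixed multiple of $v$ plus a centered Gaussian vector. On the coordinates $i\ge r$, that vector has covariance of norm at most $\nu$ and trace at most $\tau_0$. Moreover, $\omega_t\le8\|v\|_*^2/(n\ell\|v\|^2)$. By (F4), it is likely that every unit vector $y$ orthogonal to $v,e_1,\dots,e_{r-1}$ satisfies

$$\langle y,M_\omega y\rangle\le\frac{C\|v\|_*^2}{n\ell\|v\|^2}(n\nu+\tau_0).$$

By (6), the right side is less than $1/2$. The min-max principle gives the first conclusion. ∎

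### A.3 Proof of Theorem 2

Let $C_*>\kappa$ be a large constant, to be fixed in Lemma 4. Suppose first that $T\le C_*K$. Every $V$ in the theorem lies in the span of the sources, which is independent of $\beta_0$. By (F1), the residual is then likely at least $c\tau_T\ge c\tau(C_*K)$.

From now on, assume $T>C_*K$. By (4), this implies $r<T$. Put

$$L=\log(eT/K),\qquad d=4r+\lceil L\rceil .$$

Fix an integer $N\ge2r$, and let $\theta=\lambda_N$. We will prove a lower bound of $c\tau_N$, so we may assume $\theta>0$. As in reverse water-filling for Gaussian rate-distortion problems, we flatten the spectrum at level $\theta$:

$$X_t=\sum_{i>r}\sqrt{\min\{\lambda_i,\theta\}}\;g_{ti}\,e_i .$$

This is the image of $\beta_t$ under a fixed linear contraction. Its covariance $\Gamma$ satisfies

$$\|\Gamma\|\le\theta,\qquad\operatorname{tr}\Gamma\ge N\theta/2+\tau_N.\tag{9}$$

For a set $H$ of sources, let $P_H$ project onto $\operatorname{span}\{X_t:t\in H\}$. Let $u_H$ be the unit vector along $P_H^\perp X_0$, or zero if that vector vanishes. Put $z_{t,H}=\langle u_H,X_t\rangle/\sqrt\theta$. The *alignment* of a set $S$ is

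$$Z(S)=\max\Big\{|S|,\ \ \|P_SX_0\|^2/\theta,\ \ \max_{H\subseteq S}\sum_{t\in S\setminus H}z_{t,H}^2\Big\}.$$

For nonempty $S$, let $M_S$ and $A_S$ be the averages over $t\in S$ of $\beta_t\beta_t^\top$ and of $g_t^{\le d}(g_t^{\le d})^\top$, respectively. We need two lemmas, whose constants do not depend on $N$.

**Lemma 2 (Alignment of a set).** For fixed $S$ of size $m\ge1$, we have $\mathbb P(Z(S)>x)\le7^me^{-x/4}$. Consequently, it is likely that $Z(S)\le C_0|S|\log(eT/|S|)$ for all nonempty $S$.

**Lemma 3 (The price of alignment).** There are constants $C_1,C,\epsilon>0$ such that, with $\mu=\epsilon\lambda_d$, the following event is likely. Every $S$ with $Z(S)>C_1K$ satisfies

$$\sum_{i\ge r}\sigma_i(A_S)\ge\epsilon d,\tag{10}$$

$$\frac{Z(S)}{|S|}\,\langle y,\beta_0\rangle^2\le CK\big(\langle y,M_Sy\rangle+\mu\|y\|^2\big)\quad\text{for all }y\in\mathcal H.\tag{11}$$

Work on the event of Lemma 3 and on the event $\|X_0\|^2\ge c\operatorname{tr}\Gamma$, which is likely by (F1). The rest of the argument is deterministic.

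Fix $\omega$ and $V$. Relabel the sources so that $\omega_1\ge\dots\ge\omega_T$, and set $\omega_{T+1}=0$. Write $[m]=\{1,\dots,m\}$ and $p_m=m(\omega_m-\omega_{m+1})\ge0$. Then $M_\omega=\sum_mp_mM_{[m]}$. Let $h\ge0$ be the largest index with $Z([h])\le C_1K$, and put

$$H=[h],\qquad p=\sum_{m>h}p_m,\qquad\bar Z=\sum_{m>h}p_m\frac{Z([m])}{m}.$$

Lemma 3 applies to $[m]$ for every $m>h$.

On $d\times d$ positive semidefinite matrices, the map $A\mapsto\sum_{i\ge r}\sigma_i(A)$ is a minimum of linear maps, and hence superadditive. So (10) gives $\sigma_r(\sum_mp_mA_{[m]})\ge\epsilon p$. Compressing $M_\omega$ to the first $d$ coordinates, we obtain

$$\sigma_r(M_\omega)\ge p\mu.\tag{12}$$

The subspace $V$ is invariant under $M_\omega$ and lies in its range. There is therefore $y\in V$ with $M_\omega y=P_V\beta_0$. Put

$$Q=\langle y,M_\omega y\rangle=\langle y,\beta_0\rangle .$$

Since $y\in V$, (12) implies $p\mu\|y\|^2\le Q$. Multiply (11) for $S=[m]$ by $p_m$ and sum over $m>h$. This gives $\bar ZQ^2\le2CKQ$, and so $\bar ZQ\le2CK$.

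By the definition of $Z$, we have $\sum_{t>h}\omega_tz_{t,H}^2\le\bar Z$. The Cauchy–Schwarz inequality then yields

$$\Big(\sum_{t>h}\omega_t\langle\beta_t,y\rangle z_{t,H}\Big)^2\le Q\bar Z\le2CK.$$

Now apply the contraction to $P_V^\perp\beta_0=\beta_0-\sum_t\omega_t\langle\beta_t,y\rangle\beta_t$, and take the inner product with $u_H$. The terms with $t\le h$ vanish, so

$$\|P_V^\perp\beta_0\|\ge\|P_H^\perp X_0\|-\sqrt{2CK\theta}\ge\sqrt{c\operatorname{tr}\Gamma}-\sqrt{C_1K\theta}-\sqrt{2CK\theta}.$$

Take $N=\lceil C_2K\rceil$ with $C_2$ large. Then $N\ge2r$ by (4). By (9), the right side is at least $\frac12\sqrt{c\operatorname{tr}\Gamma}\ge\frac12\sqrt{c\tau_N}$. ∎

#### A.3.1 Proof of Lemma 2

Given the sources, $P_SX_0/\sqrt\theta$ is Gaussian, with covariance of norm at most $1$ and trace at most $m$. The same holds for $(z_{t,H})_{t\in S\setminus H}$ given $X_0$ and $(X_t)_{t\in H}$. By (F2),

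$$\mathbb Ee^{Z(S)/4}\le(2+2^m)e^{m/2}\le7^m.$$

Markov's inequality proves the first claim. The second follows by a union bound over $m$ and over the at most $(eT/m)^m$ sets of size $m$. ∎

#### A.3.2 Proof of Lemma 3

The definition of $K$ enters through the following deterministic fact, proved in Section A.3.3.

**Lemma 4.** Suppose $T>C_*K$, with $C_*$ large enough. For every $\ell\ge1$, there is $j=j(\ell)\in\{0,\dots,r\}$ such that

$$j\le\kappa K(K/T)^2\min\{e^{\ell/16},\,T/K\},\qquad\min\{\ell,L\}\,\tau_j\le CK\lambda_d.\tag{13}$$

**Step 1: the possible sizes.** Work on the event of Lemma 2. By (4), every set of size less than $4r$ has $Z(S)\le4C_0r\log(eT/r)\le C_1K$, for a suitable $C_1\ge1$.

Now let $Z(S)>C_1K$, and put $m=|S|$ and $\ell=\lceil Z(S)/m\rceil$. Then $m\ge K/\ell$, and so

$$\ell\le(C_0+1)\log(eT/m)\le(C_0+1)(L+\log\ell).$$

It follows that

$$4r\le m\le T,\qquad m\ell\ge K,\qquad\ell\le CL,\qquad\log(eT/m)\le CL.\tag{14}$$

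Call an integer pair $(m,\ell)$ *admissible* if it satisfies (14).

**Step 2: proof of (10).** Fix $S$ whose size $m$ belongs to an admissible pair, and consider the $m\times d$ matrix $(g_{ti})_{t\in S,\,i\le d}$. If (10) fails, its best approximation of rank $r-1$ has squared error less than $\epsilon md$. By (F6), some $2r-2$ columns then leave a squared residual of at most $2\epsilon md$. For $r=1$ this holds trivially, with no columns.

For a fixed choice of columns, the residual is chi-squared with $(m-2r+2)(d-2r+2)\ge md/4$ degrees of freedom. By (F3), the failure probability for $S$ is at most $2^d(8e\epsilon)^{md/8}$, provided $8e\epsilon\le1$. By (14), there are at most $e^{Cmd}$ sets of size $m$. For a small constant $\epsilon$, a union bound shows that (10) is likely to hold for all these sets. This fixes $\mu$.

**Step 3: a joint small-ball estimate.** Fix an admissible $(m,\ell)$, and let $j=j(\ell)$. Recall that $K/T=e^{1-L}$. From (13) and (14),

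$$\frac{\tau_j}{\mu}\le\frac{CK}{\ell}\le Cm,\qquad j\log\frac Tm\le CKLe^{-L}\le Cm.\tag{15}$$

Put $\xi=\eta\,(m/T)\,e^{\ell/16}$, for a small constant $\eta\le1$.

Suppose $j\ge1$, and fix $S$ of size $m$. Let $\hat g=g_0^{\le j}/\|g_0^{\le j}\|$, and decompose

$$(g_{ti})_{t\in S,\,i\le j}=s\,\hat g^\top+G',\qquad G'\hat g=0 .$$

Let $B$ have rows $\beta_t^{>j}$ for $t\in S$. Put $q=m-j+1\ge3m/4$. Since $G'$ has rank at most $j-1$, we can choose, as a function of $G'$, a $q\times m$ matrix $\Pi$ with orthonormal rows and $\Pi G'=0$. Define

$$W=I_q+\frac{\Pi BB^\top\Pi^\top}{m\mu},\qquad U=(\Pi s)^\top W^{-1}(\Pi s).$$

The vector $\Pi s$ is standard Gaussian and independent of $(\beta_0,G',B)$. Because $j\le r$, the alignment $Z(S)$ is a function of $(\beta_0,B)$. The rows of $\Pi B$ are i.i.d. with mean squared norm $\tau_j$, so Hadamard's inequality gives

$$\mathbb E\det W\le\big(1+\tau_j/(m\mu)\big)^q\le e^{\tau_j/\mu}.$$

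Apply (F3) conditionally on $(\beta_0,G',B)$, and then the Cauchy–Schwarz inequality and Lemma 2. Since $em/q\le4$, we obtain

$$\mathbb P\big(U\le m\xi^2,\ Z(S)>m(\ell-1)\big)\le(2\xi)^q\,e^{\tau_j/(2\mu)}\,7^{m/2}e^{-m(\ell-1)/8}.$$

Moreover,

$$(2\xi)^q\le2^m\eta^{3m/4}(m/T)^m(T/m)^je^{m\ell/16}.$$

Sum over the at most $(eT/m)^m$ sets $S$, and use (15). The total is at most $(C\eta^{3/4}e^{-\ell/16})^m$. For small $\eta$, the sum of these bounds over $m,\ell\ge1$ is as small as we wish. It is therefore likely that $U>m\xi^2$ for every set $S$ whose pair $(m,\ell)$ is admissible and has $j\ge1$.

**Step 4: proof of (11).** Take such a set and any $y\in\mathcal H$. Put $b=\langle\hat g,\Sigma^{1/2}y^{\le j}\rangle$. Applying $\Pi$ to the vector $(\langle\beta_t,y\rangle)_{t\in S}$ gives $b\,\Pi s+\Pi By$. By the ridge regression identity,

$$\langle y,M_Sy\rangle+\mu\|y\|^2\ge\frac1m\min_{y'}\big\{\|b\,\Pi s+\Pi By'\|^2+m\mu\|y'\|^2\big\}=\frac{b^2U}{m}\ge b^2\xi^2 .$$

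By (F2), the bound $\rho_j\ge\max\{1,j/\kappa\}$ and a union bound, it is likely that $\|g_0^{\le j}\|^2\le Cj$ and $\|\beta_0^{>j}\|^2\le C\tau_j$ for all $0\le j\le r$. Since $\langle y,\beta_0\rangle=b\|g_0^{\le j}\|+\langle y,\beta_0^{>j}\rangle$, we get

$$\langle y,\beta_0\rangle^2\le C\Big(\frac j{\xi^2}+\frac{\tau_j}{\mu}\Big)\big(\langle y,M_Sy\rangle+\mu\|y\|^2\big).$$

When $j=0$, this inequality follows directly from $\|\beta_0\|^2\le C\tau_0$.

Finally, multiply by $\ell\ge Z(S)/m$. By (15), $\ell\tau_j/\mu\le CK$. By (13) and $m\ge K/\ell$,

$$\frac{\ell j}{\xi^2}\le Cj\,(T/K)^2\ell^3e^{-\ell/8}\le CK\ell^3e^{-\ell/16}\le CK.$$

This proves (11). ∎

#### A.3.3 Proof of Lemma 4

Choose $C_*$ so large that $L\ge2$ and $\kappa L(2L)^\alpha\le e^{L-1}$ whenever $T>C_*K$. For an integer $1\le\ell_0\le(L+1)/2$, put

$$Y=(T_{\ell_0}/K)^2\ge e^{L-1}>1,\qquad\nu_0=\lambda_{r+\ell_0}/\ell_0 .$$

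For the index $\ell_0$, the third term in (2) exceeds $K$. One of the other two must then be at most $K$, so

$$\tau_j\le K\max\{\nu_0,\ \lambda_{j+1}/Y\}\qquad(0\le j\le r).$$

Let $j\ge0$ be the least index with $\lambda_{j+1}\le Y\nu_0$. By (3), $\lambda_{r+1}/\nu_0\le\kappa\ell_0^{1+\alpha}\le Y$, so $j\le r$. Hence $\tau_j\le K\nu_0$. If $j\ge1$, then (3) and the minimality of $j$ also give $\tau_j\ge j\lambda_j/\kappa\ge jY\nu_0/\kappa$. In all cases,

$$j\le\kappa K(K/T)^2e^{2(\ell_0-1)},\qquad\ell_0\tau_j\le K\lambda_{r+\ell_0}.$$

If $L\le r$, take $\ell_0=1+\lfloor\min\{\ell/32,(L-1)/2\}\rfloor$. Then $\ell_0\ge\min\{\ell,L\}/32$. Since $d\le5r$, (3) gives $\lambda_{r+\ell_0}\le C\lambda_d$, and (13) follows.

If $L>r$, take $\ell_0=\lfloor(L+1)/2\rfloor\ge L/4$. Then $\lambda_1/\nu_0\le\kappa L(2L)^\alpha\le Y$, so $j=0$. Again $\lambda_{r+\ell_0}\le C\lambda_d$ by (3), and (13) follows. ∎

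### A.4 Proof of Proposition 3

For (a), choose an optimal $V\subseteq\operatorname{range}(M_\omega)$ independently of $\beta_0$. Its dimension is at most $\min\{r,T\}$. The covariance of $P_V^\perp\beta_0$ thus has trace at least $\tau(\min\{r,T\})$, and (F1) applies.

For (b), define $X_t$ as in Section A.3 with $N=\lceil C_2r\log(eT/r)\rceil$. The claim is trivial if $\lambda_N=0$. Lemma 2 uses no assumption on the spectrum. It is therefore likely that, for every support $S$ of size at most $r$,

$$\mathtt{dist}(\omega)\ge\|X_0\|^2-\|P_SX_0\|^2\ge c\operatorname{tr}\Gamma-C_0\theta r\log(eT/r).$$

For large $C_2$, (9) bounds this below by $c\tau_N$. ∎

### A.5 Proofs of Corollaries 4 and 5

**Corollary 4.** Here $\tau_j\asymp(j+1)^{1-a}$ and $\rho_j\asymp j+1$. Assumptions A and B hold, and Theorems 1 and 2 give $\Delta\asymp K^{1-a}$. With $x=j+1$,

$$K\asymp\max_{x,\ell}\ \min\{\ell(r+\ell)^ax^{1-a},\ T_\ell^{2/3}x^{1/3},\ T_\ell\}.$$

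For $T\le r$, we have $K\asymp T$ by (4) and $K\le T$.

The minimum of the first two terms is at most their geometric mean with weights $1/(3a-2)$ and $(3a-3)/(3a-2)$. This mean does not depend on $x$, and equals

$$\big[\ell(r+\ell)^a\,T_\ell^{2a-2}\big]^{1/(3a-2)}.\tag{16}$$

Uniformly in $\ell$, it is at most $Cr(T/r)^{(2a-2)/(3a-2)}$. For $r\le T\le r^{3a/2}$, this order is attained at $\ell=1$ and $x=\lceil(r^{3a}/T^2)^{1/(3a-2)}\rceil\le r$.

Now let $T\ge r^{3a/2}$, so that $T_\ell=r^{3a/2}e^{\Lambda-\ell}$. Taking $x=1$ and $\ell=\lceil\Lambda/2\rceil$ gives

$$K\ge c\min\{\Lambda(r+\Lambda)^a,\ r^ae^{\Lambda/3}\}\ge c\Lambda(r+\Lambda)^a.$$

Conversely, if $\ell\le\Lambda$, the first term is at most $\Lambda(r+\Lambda)^a$. If $\ell>\Lambda$, then (16) equals

$$r^a\big[\ell(1+\ell/r)^ae^{-(2a-2)(\ell-\Lambda)}\big]^{1/(3a-2)}\le C\Lambda(r+\Lambda)^a.$$

This proves (1). ∎

**Corollary 5.** Draw $\tilde\beta$ from the posterior of $\beta_0$ given $S_0$. Then $\tilde\beta\sim N(0,\Sigma)$, it is independent of the sources, and $\mathbb E\|\beta_0-\tilde\beta\|^2=2R$. Apply Theorem 1 with $\tilde\beta$ as the target, and predict with $P_V\tilde\beta$. The excess risk is at most

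$$2\|\beta_0-\tilde\beta\|^2+2\|P_V^\perp\tilde\beta\|^2,$$

which is likely at most $C(R+K^{1-a})$.

Conversely, the sources are independent of $(\beta_0,S_0)$, so every rule has expected excess risk at least $R$. By Theorem 2 with $\delta=1/2$, every frozen rule also has expected excess risk at least $cK^{1-a}$. Averaging the two bounds completes the proof. ∎
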